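\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{A.\arabic{auxlemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\begin{document}
\title{Topological Limits of Capacity Bids\\ for Lossless Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aggregator that sells frequency regulation describes its microgrid by two capacity bounds, and thereby promises every power level between them. We determine the topologies on which two bounds always suffice. The model is lossless sine power flow with fixed voltage magnitudes, constant loads, and real phase angles whose differences across lines are limited to at most $\pi/2$. If graphs that differ by buses inserted along lines count as one topology, there are three cases. When no two loops share a line, the deliverable levels form an interval, and any two operating points are joined by a monotone ramp. When loops overlap but no Wheatstone bridge is seen from the tie bus, the levels still form an interval, but the longest monotone ramp can be an arbitrarily small fraction of it. When there is such a bridge, the levels can approximate any compact set containing the baseline, even with one controllable resource. We also show that the largest number of gaps for $m$ lines is $2^{\Theta(m)}$. The lower bound uses planar microgrids with one resource and widely spread susceptances. They deliver all but an arbitrarily small part of their range, yet every interval they can deliver is exponentially short.
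\end{abstract}

\section{Introduction}
Distributed energy resources (DERs) reach the regulation market through aggregators, which replace the details of a microgrid by a few quantities that the system operator can use. Srivastava, Chang and Cort\'es~\cite{SCC} propose three such abstractions: capacity bounds, a ramp rate function and a cost function. The two functions are defined on the interval between the bounds, and the operator may request any point of that interval. To obtain them, the authors assume that the loops of the microgrid do not overlap and replace the sine power flow equations by a linear network flow model. They leave more general topologies and AC equations for future work.

In a linear model the deliverable power levels always form an interval, and one can move between any two operating points along a segment. Neither fact is automatic for the sine equations. If the deliverable levels have a gap, every pair of bounds either promises a level that cannot be delivered or discards levels that can, however the bounds are computed. This paper finds the topologies on which each fact survives, and shows how badly it can fail on the others.

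\emph{Literature Review:} The works~\cite{ZT,LTZ} study the injection regions of trees, and~\cite{ZT} also describes the convex hull of the region of a lossless loop. Convex models for flows with loop constraints are developed in~\cite{ZD}. With losses and reactive power limits, feasible sets can be disconnected~\cite{BGMT} and feasibility is NP-hard even on trees~\cite{LGV}. The work~\cite{LTMR} searches for feasible paths between operating points by successive convex restrictions.

The closest result to ours is due to Bienstock and Verma~\cite{BV}. Their hardness proof for the lossless model uses a five-bus Wheatstone bridge whose throughput is confined to two separate ranges. A gap is therefore known to be possible. Scaled copies of such a gadget, each with its own generator, can also produce many gaps. This leaves open which topologies exclude gaps, which sets can occur, and how many gaps a single resource can have.

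The Wheatstone bridge is a classical obstruction. Duffin~\cite{Duffin} showed that it is what allows the direction of a current to depend on the resistances. The work~\cite{KPRS} characterizes by forbidden minors the nonlinear networks in which lowering demands never increases the required potential range. The question here is different, since each bus and each line has its own two-sided limit and several resources may move in opposite directions. Our gaps are also distinct from the multiplicity of solutions caused by winding numbers~\cite{JHSB}: in our model each vector of injections has at most one solution.

\emph{Statement of Contributions:} All results concern the lossless model of Section~\ref{sec:model}. Our first contribution is a dichotomy for capacity bounds. If no Wheatstone bridge is seen from the tie bus, the deliverable levels form an interval for all data. This class allows arbitrarily many overlapping loops. On every other graph, after inserting buses along lines, one DER suffices to approximate any compact set of levels containing the baseline. Our second contribution identifies the role of the hypothesis in~\cite{SCC}. Up to the same insertion of buses, non-overlapping loops are necessary and sufficient for the whole range to be traversable by a monotone ramp for all data. Our third contribution is an exponential lower bound on the number of gaps with one DER, together with an upper bound that matches it up to the constant in the exponent.

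Three standard ideas enter the proofs. We extract monomials by differencing in a scale parameter, as in the universal approximation theorem of~\cite{LLPS}. We obtain exponentially many oscillations by iterating the Chebyshev map $y\mapsto 2y^2-1$. The upper bound is an application of Milnor's theorem~\cite{Milnor}.

\section{Preliminaries}\label{sec:prelims}
\emph{Notation:} We write $[y]^+=\max\{y,0\}$, componentwise for vectors. For a compact $K\subset\real$, $\diam K$ is its diameter and $\dist(y,K)$ is the distance from $y$ to $K$. A \emph{gap} of $K$ is a bounded component of $\real\setminus K$. A point counts as an interval, and monotone is meant in the weak sense. The Chebyshev polynomials satisfy $T_d(\cos u)=\cos du$ and $T_{2d}=2T_d^2-1$.

\emph{Graph Theory:} A network graph $\G$ is finite, simple and connected, with $n$ vertices (buses), $m$ edges (lines) and a distinguished bus~$1$. A \emph{loop} is a cycle. A \emph{subdivision} of $\G$ is obtained by replacing lines by paths. A \emph{theta} is a union of three paths $\Pi_1,\Pi_2,\Pi_3$ that join the same two \emph{branch buses} and are otherwise disjoint.

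We use the following standard facts, see e.g.~\cite{Diestel}. A \emph{block} is a maximal $2$-connected subgraph or a line that lies on no loop. All paths from bus~$1$ to a block enter it at the same bus, which we call its \emph{gate}. Each bus other than~$1$ is a non-gate bus of exactly one block, and is the gate of all other blocks containing it. The graph has \emph{non-overlapping loops} if no two loops share a line. This holds if and only if it contains no theta, and if and only if every block is a line or a loop.

We say that $\G$ \emph{has a Wheatstone bridge} if it contains a theta and a path $\Pi_0$ from bus~$1$ that meets the theta only at its last bus $r$, where $r$ is not a branch bus. We allow $r=1$. The property depends on the location of bus~$1$.

\emph{Real Algebraic Geometry:} A subset of $\real^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components~\cite[Theorem~2]{Milnor}.

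\section{Regulation under Sine Power Flow}\label{sec:model}
\subsection{Microgrid Model}
We start from the nonlinear model in~\cite[(3)--(4)]{SCC}. Lines are lossless, voltage magnitudes equal one, and bus~$1$ carries the tie line. A state is a vector $\theta\in\real^n$ with $\theta_1=0$. The injection at bus $i$ is
\begin{equation}\label{eq:pf}
p_i(\theta)=\sum_{j\sim i}B_{ij}\sin(\theta_i-\theta_j),
\end{equation}
where the sum is over the neighbors of $i$ and $B_{ij}=B_{ji}>0$. The set $\Z$ of \emph{feasible states} is defined by
\begin{subequations}\label{eq:limits}
\begin{align}
|\theta_i-\theta_j|&\le\Theta_{ij} &&\text{for each line } ij,\label{eq:angle}\\
p_i(\theta)&\in I_i=[\underline p_i,\overline p_i] &&\text{for each } i\ne1,
\end{align}
\end{subequations}
with $0<\Theta_{ij}\le\pi/2$. Bus $i$ is a DER if $I_i$ has positive length. Otherwise $I_i=\{-l_i\}$, where $l_i$ is a constant load, possibly zero.

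A \emph{microgrid} consists of these data and a baseline $\theta^0\in\Z$. The regulation provided in state $\theta$ and the \emph{regulation set} are
\begin{equation*}
x(\theta)=p_1(\theta)-p_1(\theta^0),\qquad \X=x(\Z).
\end{equation*}
The set $\X$ is compact and contains $0$. Note that $p_1=-\sum_{i\ne1}p_i$. A \emph{ramp} is a continuous path in $\Z$ along which $x$ is monotone, and its \emph{height} is the absolute change in $x$. We put no limit on its speed.

Our positive results allow a different limit on each line. Our examples use one common limit $\Theta$, as in~\cite{SCC}, and nonnegative loads.

\begin{remark}\longthmtitle{Real angles}
As in~\cite{SCC,BV}, the differences in~\eqref{eq:angle} are real numbers. Reading them modulo $2\pi$ would add states with nonzero winding numbers. These numbers are constant along continuous feasible paths, so the added states cannot be reached from the baseline. We do not count them. \hfill$\bullet$
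\end{remark}

\subsection{Problem Statement}
\textbf{[P1]: Exactness of capacity bounds.} For which topologies is $\X$ an interval for all data?

\textbf{[P2]: Ramping between the bounds.} For which topologies is there, for all data, a ramp from $\min\X$ to $\max\X$?

\textbf{[P3]: Size of an exact bid.} How many intervals can be needed to describe $\X$?

Sections~\ref{sec:capacity}--\ref{sec:gaps} treat these problems in order. Table~\ref{tab} collects the answers to the first two.

\begin{table}[h]
\centering
\caption{Worst case over all data and all subdivisions of $\G$}\label{tab}
\begin{tabular}{|p{2.7cm}|p{2.2cm}|p{2.3cm}|}
\hline
Graph & Regulation set & Highest ramp\\ \hline\hline
Non-overlapping loops & Interval & Whole range\\ \hline
Overlapping loops, no Wheatstone bridge & Interval & Arbitrarily small fraction of range\\ \hline
Wheatstone bridge & Near any compact set containing $0$ & Arbitrarily small fraction of range\\ \hline
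\end{tabular}
\end{table}

\section{Exactness of Capacity Bounds}\label{sec:capacity}
We begin with a test for the graphs of interest. The proofs of this and all later results are in the Appendix.

\begin{lemma}\longthmtitle{Test for a Wheatstone bridge}\label{lem:test}
The graph $\G$ has no Wheatstone bridge if and only if every loop passes through the gate of its block.
\end{lemma}

In particular, each of the three classes in Table~\ref{tab} is closed under subdivision.

\subsection{Graphs without a Wheatstone Bridge}
The basic case is a radial network with any number of additional lines back to the tie bus.

\begin{proposition}\longthmtitle{Loops through the tie bus}\label{prop:contract}
If every loop of $\G$ passes through bus~$1$, then $\Z$ is contractible for every microgrid on $\G$.
\end{proposition}

The proof treats each line to bus~$1$ as part of the bus at its other end. That bus then has injection bounds that do not increase with its angle, and bounds of this kind are preserved when a leaf is eliminated. Applying the proposition block by block gives the next result.

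\begin{theorem}\longthmtitle{Two bounds suffice}\label{thm:interval}
If $\G$ has no Wheatstone bridge, then $\X$ is an interval for every microgrid on $\G$.
\end{theorem}

\begin{remark}\longthmtitle{Values of the bounds}
The endpoints of $\X$ need not be those of the linear flow model with line limits $B_{ij}\sin\Theta$. On an unloaded triangle with unit susceptances and one large DER, that model allows an export of $2\sin\Theta$, while~\eqref{eq:pf}--\eqref{eq:limits} allow $\sin\Theta+\sin(\Theta/2)$. Theorem~\ref{thm:interval} says that exact bounds exist. It does not give an algorithm for them. \hfill$\bullet$
\end{remark}

\subsection{Graphs with a Wheatstone Bridge}
Outside this class, the regulation set can be prescribed up to any tolerance. Restricting it to $[-1,1]$ only fixes the unit of power.

\begin{theorem}\longthmtitle{Arbitrary regulation sets}\label{thm:universal}
Let $\G$ have a Wheatstone bridge. Let $K\subseteq[-1,1]$ be compact with $0\in K$, and let $\epsilon>0$ and $\Theta\in(0,\pi/2]$. Then some subdivision of $\G$ carries a microgrid with one DER, zero loads and common limit $\Theta$ such that
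\begin{equation}\label{eq:sandwich}
K\subseteq\X\subseteq\{y\mid\dist(y,K)<\epsilon\}.
\end{equation}
Both inclusions remain true if the limit is raised to $\pi/2$.
\end{theorem}

Hence $\X$ is an interval for all microgrids on all subdivisions of $\G$ if and only if $\G$ has no Wheatstone bridge. The last sentence of the theorem shows that the gaps are not marginal violations. The levels in $K$ can be delivered with one degree across each line, while the levels at distance $\epsilon$ or more from $K$ cannot be delivered with ninety. The subdivision may, however, have very many buses.

\begin{remark}\longthmtitle{Location of the tie line}
Let $\G$ be a theta, the simplest graph excluded in~\cite{SCC}. If the tie line is at a branch bus, Theorem~\ref{thm:interval} applies. If it is at any other bus, Theorem~\ref{thm:universal} applies. \hfill$\bullet$
\end{remark}

\section{Ramping between the Bounds}\label{sec:ramp}
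A microgrid that follows a signal must pass through feasible states on its way from one level to another. The hypothesis of~\cite{SCC} guarantees that it can.

\begin{theorem}\longthmtitle{Ramps on non-overlapping loops}\label{thm:cactus}
Let $\G$ have non-overlapping loops. In every microgrid on $\G$, any two feasible states are joined by a continuous path $\theta:[0,1]\to\Z$ along which $x$ is affine and every line flow and every injection is monotone.
\end{theorem}

Joining the baseline to states that attain $\min\X$ and $\max\X$ gives a continuous dispatch rule on all of $\X$. In the absence of speed limits, this rule follows every continuous signal within the bounds. No other topology has this guarantee, even for a fixed fraction of the range.

\begin{theorem}\longthmtitle{Short ramps on overlapping loops}\label{thm:trap}
Suppose two loops of $\G$ share a line, and let $\epsilon\in(0,1)$ and $\Theta\in(0,\pi/2]$. Then some subdivision of $\G$ carries a microgrid with at most two DERs, zero loads and common limit $\Theta$ such that $\diam\X>0$ and every ramp has height at most $\epsilon\diam\X$.
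\end{theorem}

If $\G$ has no Wheatstone bridge, this microgrid can deliver each level between its bounds, by Theorem~\ref{thm:interval}. It still cannot follow a steadily rising signal across them, however slowly the signal rises and wherever the microgrid starts.

\section{Size of an Exact Bid}\label{sec:gaps}
One could accommodate gaps by letting the aggregator bid a list of intervals. The next result shows that the list can be exponentially long.

\begin{theorem}\longthmtitle{Exponentially many gaps with one DER}\label{thm:exp}
Let $k\ge1$ be an integer, $\epsilon>0$ and $\Theta\in(0,\pi/2]$. There is a planar microgrid with $3k+7$ buses, $5k+9$ lines, maximum degree four, one DER, nonnegative loads and common limit $\Theta$ such that
\begin{enumerate}
\item[(i)] $\{-1,1\}\subseteq\X\subseteq[-1,1]$, and $\X$ has Lebesgue measure at least $2-\epsilon$;
\item[(ii)] $\X$ has at least $2^k$ gaps;
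\item[(iii)] every interval contained in $\X$ has length at most $\pi2^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proposition}\longthmtitle{Upper bound on the number of gaps}\label{prop:upper}
For every microgrid with $m$ lines and any number of DERs, $\X$ is a union of at most $3^{5m}$ intervals.
\end{proposition}

Adding unloaded pendant buses does not change $\X$, so the largest number of gaps for $m$ lines is $2^{\Theta(m)}$.

\begin{remark}\longthmtitle{Consequences for convex models}
In Theorem~\ref{thm:exp}, every convex relaxation of $\X$ contains all of $[-1,1]$, and every convex restriction covers a length of at most $\pi2^{-k}$. Auxiliary continuous variables do not help, because projections of convex sets are convex. A list of deliverable intervals that covers half of the range has at least $2^k/\pi$ entries. \hfill$\bullet$
\end{remark}

\begin{remark}\longthmtitle{Scales in the example}
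The susceptances in Theorem~\ref{thm:exp} are widely spread, and the angle violations that create the gaps are doubly exponentially small in $k$. The theorem limits exact descriptions and makes no claim about typical networks. Theorem~\ref{thm:universal} gives large violations at the price of more buses. \hfill$\bullet$
\end{remark}

\section{Conclusions}
For lossless sine power flow, and up to subdivision, we have found how far the description of a microgrid by capacity bounds extends. Two bounds always describe the deliverable levels exactly when no Wheatstone bridge is seen from the tie bus. The range between them can always be traversed monotonically exactly when loops do not overlap. On general graphs, an exact list of intervals can be exponentially long with a single resource. We have not settled the classification for a fixed graph without inserted buses, the complexity of computing the bounds in the middle class of Table~\ref{tab}, or the effect of losses.

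\appendix
We first prove the positive results, then develop three tools and use them for the examples. Throughout, $\sigma:\real\to\real$ is the continuous function that equals $\sin$ on $[-\pi/2,\pi/2]$ and has slope one elsewhere. It is odd, strictly increasing and onto. Replacing $\sin$ by $\sigma$ in~\eqref{eq:pf} does not change $\Z$.

\subsection*{Proof of Lemma~\ref{lem:test}}
Suppose a loop $C$ avoids the gate $r$ of its block. By $2$-connectivity, the block contains two paths from $r$ to $C$ that share only $r$ and meet $C$ only at their ends. With $C$ they form a theta in which $r$ is not a branch bus. A shortest path from bus~$1$ to $r$ meets the block only at $r$, so $\G$ has a Wheatstone bridge.

Conversely, take a Wheatstone bridge with $r$ on $\Pi_1$. The theta lies in one block, whose gate lies on $\Pi_0$. The loop $\Pi_2\cup\Pi_3$ is disjoint from $\Pi_0$ and so avoids the gate. \hfill$\blacksquare$

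\subsection*{Proof of Proposition~\ref{prop:contract}}
We prove a more general claim. Take a forest with susceptances and angle limits on its lines. Give each bus $v$ a compact interval $J_v$ and continuous nonincreasing functions $\underline q_v\le\overline q_v$ on $J_v$. Let $q_v$ be the total flow out of $v$ on the lines of the forest. Let $Z$ be the set of angle vectors that satisfy the line limits and
\begin{equation}\label{eq:general}
\theta_v\in J_v,\qquad \underline q_v(\theta_v)\le q_v\le\overline q_v(\theta_v)
\end{equation}
for all $v$. We claim that $Z$ is contractible if it is nonempty.

The proposition is the case of the forest obtained by deleting bus~$1$. For $v\sim1$, take $J_v=[-\Theta_{1v},\Theta_{1v}]$ and
\begin{equation*}
\underline q_v(t)=\underline p_v-B_{1v}\sin t,\qquad
\overline q_v(t)=\overline p_v-B_{1v}\sin t.
\end{equation*}
For the other buses, take the constants $\underline p_v,\overline p_v$ and the redundant interval $J_v=[-n\pi,n\pi]$.

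We prove the claim by induction on the number of buses. With no buses, $Z$ is a point. At an isolated bus $q_v=0$, so by monotonicity~\eqref{eq:general} confines $\theta_v$ to an interval. Then $Z$ is the product of that interval and the set for a smaller forest.

Otherwise, let $c$ be a leaf, joined to $v$ by a line with susceptance $B$ and limit $\Theta$. Put $t=\theta_v$ and $u=\theta_c-\theta_v$. The constraints of this line and of bus $c$ are
\begin{equation}\label{eq:leaf}
\begin{gathered}
|u|\le\Theta,\qquad t+u\in J_c,\\
\underline q_c(t+u)\le B\sigma(u)\le\overline q_c(t+u).
\end{gathered}
\end{equation}
Extend $\underline q_c,\overline q_c$ continuously to $\real$ by constants. The function $B\sigma(u)-\underline q_c(t+u)$ is continuous, strictly increasing and onto in $u$, and nondecreasing in $t$. Its unique zero $u=\lambda^-(t)$ is therefore continuous and nonincreasing. Define $\lambda^+$ in the same way from $\overline q_c$. Then~\eqref{eq:leaf} is equivalent to $u^-(t)\le u\le u^+(t)$, where
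\begin{align*}
u^-(t)&=\max\{\lambda^-(t),\,-\Theta,\,\min J_c-t\},\\
u^+(t)&=\min\{\lambda^+(t),\,\Theta,\,\max J_c-t\}.
\end{align*}
Both functions are continuous and nonincreasing.

Next, $J=\{t\mid u^-(t)\le u^+(t)\}$ is a compact interval. To see this, use the coordinates $y=t+u$ and $\omega=B\sigma(u)$, and put $\overline\omega=B\sin\Theta$. Then~\eqref{eq:leaf} says that $y\in J_c$ and
\begin{equation*}
\max\{\underline q_c(y),-\overline\omega\}\le\omega\le\min\{\overline q_c(y),\overline\omega\}.
\end{equation*}
Such an $\omega$ exists if and only if $\underline q_c(y)\le\overline\omega$ and $\overline q_c(y)\ge-\overline\omega$. By monotonicity, these $y$ form a compact interval. The solutions of~\eqref{eq:leaf} thus form the region between two continuous graphs over an interval, which is compact and connected. The set $J$ is its image under the continuous map $(y,\omega)\mapsto y-\sigma^{-1}(\omega/B)$.

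Now delete $c$, and let $q_v'=q_v+\omega$ be the flow out of $v$ on the remaining lines. Given the remaining angles, with $t\in J\cap J_v$, the admissible values of $\omega$ form the intersection
\begin{equation}\label{eq:fiber}
\begin{split}
&[B\sigma(u^-(t)),\,B\sigma(u^+(t))]\\
&\qquad\cap[q_v'-\overline q_v(t),\,q_v'-\underline q_v(t)].
\end{split}
\end{equation}
Both intervals are nonempty, so they meet if and only if
\begin{equation*}
\underline q_v(t)+B\sigma(u^-(t))\le q_v'\le\overline q_v(t)+B\sigma(u^+(t)).
\end{equation*}
These new bounds are continuous, nonincreasing and ordered on $J\cap J_v$. Hence the projection $Z'$ of $Z$ that forgets $\theta_c$ is a set of the same form on a smaller forest, and is contractible by induction. By~\eqref{eq:fiber}, $Z$ is the region between two continuous graphs over $Z'$. It deformation retracts onto the lower graph, which is homeomorphic to $Z'$. \hfill$\blacksquare$

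\subsection*{Proof of Theorem~\ref{thm:interval}}
It suffices to show that the set $Y$ of feasible values of $\sum_{i\ne1}p_i$ is an interval. We use induction on the number of blocks, the case of a single bus being trivial.

Choose a block $H$ whose non-gate buses lie in no other block, and let $r$ be its gate. Regard $H$ as a microgrid with tie bus $r$. By Lemma~\ref{lem:test} and Proposition~\ref{prop:contract}, its feasible set is compact and connected. The total injections of its non-gate buses therefore form a compact interval $Y_H$.

Let $\G'$ be obtained by deleting these buses. The angle differences in $H$ and in $\G'$ are coupled only through the injection at $r$. If $r\ne1$, then $Y$ equals the corresponding set for $\G'$ with $I_r$ replaced by the interval $I_r+Y_H$. If $r=1$, then $Y$ is the sum of $Y_H$ and the corresponding set for $\G'$. In both cases the induction hypothesis applies. \hfill$\blacksquare$

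\subsection*{Proof of Theorem~\ref{thm:cactus}}
For a block $H$ and a bus $v$ in it, let $p_v^H$ be the flow out of $v$ on the lines of $H$. We first join the two states within $H$ so that all flows and all $p_v^H$ are monotone, and $p_r^H$ is affine at the gate $r$. If $H$ is a line, interpolate its flow.

If $H$ is a loop, orient it cyclically. Flows $\omega_e$ with $|\omega_e|\le B_e\sin\Theta_e$ come from angles satisfying~\eqref{eq:angle} if and only if
\begin{equation}\label{eq:loop}
\sum_e\arcsin(\omega_e/B_e)=0.
\end{equation}
Let $\omega$ and $\omega+\Delta$ be the flows of the two states. If $\Delta=0$, use the constant path. Otherwise $\Delta$ has entries of both signs, by~\eqref{eq:loop}. Consider the flows
\begin{equation*}
\omega+s[\Delta]^+-t[-\Delta]^+,\qquad s,t\in[0,1].
\end{equation*}
For them, the left side of~\eqref{eq:loop} has the form $A_1(s)-A_2(t)$. Here $A_1,A_2$ are continuous and strictly increasing, vanish at $0$ and agree at $1$. Set $t=A_2^{-1}(A_1(s))$, so that~\eqref{eq:loop} holds and every flow is monotone in $s$.

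Each $p_v^H$ is the difference of the flows on two lines $e,f$, and it changes by
\begin{equation*}
s\big([\Delta_e]^+-[\Delta_f]^+\big)+t\big([-\Delta_f]^+-[-\Delta_e]^+\big).
\end{equation*}
Both coefficients are nonnegative if $\Delta_e\ge\Delta_f$ and nonpositive otherwise. Thus $p_v^H$ is constant or strictly monotone, and a reparametrization makes $p_r^H$ affine.

To combine the blocks, call a continuous nondecreasing map of $[0,1]$ onto itself a clock. Give bus~$1$ the identity clock and proceed outward, running the path of each block on the clock of its gate. If $v$ is a non-gate bus of $H$, then $p_v^H$ is monotone, so it is an affine function of some clock. Assign that clock to $v$. All other blocks at $v$ have $v$ as their gate, so their contributions to $p_v$ are affine in the same clock.

Hence every $p_v$ is monotone and $p_1$ is affine. Every loop is a block, so the flows come from a continuous path of states. All flows and injections stay between their end values, and these states are therefore feasible. \hfill$\blacksquare$

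\subsection*{Tools for the Examples}
Consider~\eqref{eq:pf} with $\sigma$ in place of $\sin$ on a connected graph. Prescribe the angles on a nonempty set $U$ of buses and the injections elsewhere. The equations at the buses outside $U$ are the stationarity conditions of
\begin{equation*}
\sum_{\text{lines }ij}B_{ij}\int_0^{\theta_i-\theta_j}\sigma(u)\,du-\sum_{i\notin U}p_i\theta_i.
\end{equation*}
This function is strictly convex in the free angles and grows quadratically, locally uniformly in the prescribed values. The equations thus have a unique solution, which depends continuously on those values. In particular, with $U=\{1\}$, each vector $g$ of DER injections within their bounds determines a state $\theta(g)$. The vector $g$ is feasible if and only if $\theta(g)$ satisfies~\eqref{eq:angle}.

We build microgrids in layers. Let $\G_0\subset\dots\subset\G_L$ be connected graphs, with bus~$1$ and all DERs in $\G_0$. Layer $j\ge1$ consists of the buses and lines of $\G_j$ that are not in $\G_{j-1}$, with nominal susceptances and loads. Define the \emph{ideal angles} $\hat\theta(g)$ by first solving the equations of $\G_0$ alone. Then, for $j=1,\dots,L$, solve the equations in $\G_j$ of the buses of layer $j$, keeping all earlier angles fixed.

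\begin{auxlemma}\longthmtitle{Weak layers}\label{lem:weak}
For every $\eta>0$, one can multiply the susceptances and loads of each layer $j\ge1$ by a factor $\rho_j>0$ so that $\|\theta(g)-\hat\theta(g)\|_\infty\le\eta$ for all $g$ within the DER bounds.
\end{auxlemma}
\begin{proof}
We use induction on $L$, the case $L=0$ being trivial. Let $E$ be the continuous map from the angles of $\G_{L-1}$ to those of layer $L$. It does not depend on $\rho_L$. By induction and uniform continuity of $E$ on compact sets, we can fix $\rho_1,\dots,\rho_{L-1}$ so that the solution $y(g)$ on $\G_{L-1}$ satisfies
\begin{equation*}
\|(y(g),E(y(g)))-\hat\theta(g)\|_\infty\le\eta/2.
\end{equation*}

For $\rho_L=\rho\le1$, the solution on $\G_L$ has the form $(y^\rho,E(y^\rho))$. No line carries more than $\sum_{i\ne1}|p_i|$. Indeed, if $\theta_i>\theta_j$, then every line leaving $\{v\mid\theta_v\ge\theta_i\}$ carries positive flow out of this set, and these flows add up to its net injection.

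The susceptances of $\G_{L-1}$ are fixed, so $y^\rho$ is bounded uniformly in $g$ and $\rho$, and hence so is $E(y^\rho)$. The flows on layer $L$ are therefore $O(\rho)$. Thus $y^\rho$ solves the equations of $\G_{L-1}$ with injections perturbed by $O(\rho)$, and $y^\rho\to y$ uniformly in $g$. It remains to take $\rho$ small.
\end{proof}

\begin{auxlemma}\longthmtitle{Unused lines}\label{lem:rest}
Suppose a layered microgrid is given on a subdivision of a connected subgraph of $\G$ containing bus~$1$, and let $\eta>0$. The rest of $\G$ can be subdivided and added as one unloaded layer whose ideal angle differences are at most $\eta$ in absolute value.
\end{auxlemma}
\begin{proof}
The existing ideal angles lie in an interval of some length $R$, for all $g$. Replace each remaining line by $N$ lines of unit susceptance. The new ideal angles lie in the same interval. Indeed, an unloaded bus with the largest or smallest angle shares that angle with all its neighbors, so the extremes are attained at existing buses. The $N$ parts of a line carry the same flow and so have the same angle difference, which is at most $R/N$ in absolute value. Take $N\ge R/\eta$.
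\end{proof}

A \emph{chain} is a path with unloaded interior buses. If its susceptances are $B_1,\dots,B_N$ and it carries a flow $\omega$ with $|\omega|\le\min_jB_j$, its total angle drop is $D(\omega)=\sum_j\arcsin(\omega/B_j)$.

\begin{auxlemma}\longthmtitle{Differences of chains}\label{lem:chain}
Let $F:[1,2]\to\real$ be continuous, $\eta>0$ and $\beta>2$. There are two chains, with all susceptances at least $\beta$, whose drops satisfy $|D_1-D_2-F|\le\eta$ on $[1,2]$. Their numbers of lines and $D_2'(0)$ can be made arbitrarily large.
\end{auxlemma}
\begin{proof}
Let $\Gamma$ be the uniform closure on $[1,2]$ of the integer combinations of the functions $\arcsin(t\omega)$, $0<t\le1/\beta$. It is an additive group. For odd $d$ and small $h>0$, it contains
\begin{equation*}
Q_h(\omega)=\sum_{j=0}^d(-1)^{d-j}\binom dj\arcsin(jh\omega).
\end{equation*}
As $h\to0$, $Q_h/h^d\to c_d\omega^d$ uniformly, where $c_d=\arcsin^{(d)}(0)>0$. Hence $\lfloor\lambda/(c_dh^d)\rfloor Q_h\to\lambda\omega^d$ for every real $\lambda$, and $\Gamma$ contains all odd polynomials. The Weierstrass theorem, applied to $F(\sqrt y)/\sqrt y$ on $[1,4]$, now gives $F\in\Gamma$.

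Take an integer combination within $\eta$ of $F$. Its positive terms, counted with multiplicity and given susceptances $1/t$, form the first chain. Its negative terms form the second. Adding equally many lines of susceptance $\beta$ to both chains leaves $D_1-D_2$ unchanged, which proves the last assertion.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:universal}}
Take a Wheatstone bridge with branch buses $a,b$ and with $r$ on $\Pi_1$. Let $\ell$ be the number of lines of $\Pi_3$. Insert a DER bus $v$ on $\Pi_2$, with injection $g\in[2,4]$ and baseline $3$. Then $x=3-g$. Apply Lemma~\ref{lem:chain} with
\begin{equation*}
F(\omega)=\frac{4\ell}{\epsilon}\dist(3-2\omega,K),\quad
\eta=\frac\Theta2,\quad\beta=\frac4{\sin(\Theta/2)}.
\end{equation*}
The buses $v,a,r,b$ cut the loop $\Pi_1\cup\Pi_2$ into four arms. Taking the chains long enough, subdivide the arms $ar$ and $vb$ into copies of the first chain, and the arms $br$ and $va$ into copies of the second. Give the lines of $\Pi_0$ susceptance $\beta$. Let $\G_0$ consist of this loop and $\Pi_0$.

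Both routes from $v$ to $r$ have the drop function $D_1+D_2$, so each carries $g/2$ in $\G_0$. All ideal angle differences in $\G_0$ are then at most $\Theta/2$ in absolute value, and
\begin{equation*}
\hat\theta_a-\hat\theta_b=D_1(g/2)-D_2(g/2).
\end{equation*}
Add $\Pi_3$, with unit susceptances, as the first layer. Each of its lines has the ideal angle difference $(\hat\theta_a-\hat\theta_b)/\ell$, which is within $\Theta/2$ of $(4/\epsilon)\dist(x,K)$. Add the rest of $\G$ by Lemma~\ref{lem:rest} with tolerance $\Theta/2$. Finally, apply Lemma~\ref{lem:weak} with tolerance $\Theta/4$, so that every true angle difference is within $\Theta/2$ of the ideal one.

If $x\in K$, all true differences are at most $\Theta$ in absolute value. In particular the baseline is feasible. If $\dist(x,K)\ge\epsilon$, the difference on a line of $\Pi_3$ is at least $4-\Theta>\pi/2$. Since $\theta(g)$ is unique, this proves~\eqref{eq:sandwich} for both limits. \hfill$\blacksquare$

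\subsection*{Proof of Theorem~\ref{thm:trap}}
Take a theta in $\G$ and a shortest path $\Pi_0$ from bus~$1$ to it, ending at $r$. If $r$ is not a branch bus, apply Theorem~\ref{thm:universal} with $K=\{0,1\}$ and tolerance $\epsilon/4$. Then $\diam\X\ge1$ and every interval in $\X$ is shorter than $\epsilon$, as required.

Assume now that the branch buses are $r$ and $v$, and let $\Pi_3$ have $\ell$ lines. Choose an integer $N$ with $\epsilon(N-\frac12)\ge\frac72$. Let $z:[1,2]\to[0,N+1]$ be the piecewise affine function with the values
\begin{equation*}
0,\,2,\,1,\,3,\,2,\,\dots,\,N+1,\,N
\end{equation*}
at $2N+1$ equally spaced knots. Put $A=8(5\ell+1)$. Choose $\beta\ge3/\sin(\Theta/2)$ so large that
\begin{equation}\label{eq:beta}
\sqrt{1-9/\beta^2}\ge1-\frac1{8(N+1)}.
\end{equation}
By Lemma~\ref{lem:chain}, there are chains with susceptances at least $\beta$, as long as we need, such that $|D_1-D_2-Az|\le1$ on $[1,2]$ and $S=D_2'(0)\ge A(N+1)+1$. On $[0,3]$ we have
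\begin{equation}\label{eq:slope}
S\le D_2'\le S/\sqrt{1-9/\beta^2}.
\end{equation}

Insert a DER $a$ on $\Pi_1$ with injection $s\in[1,2]$, and a DER $b$ on $\Pi_2$ with injection $-t$, where $t\in[0,3]$. Subdivide the path $ar$ into the first chain and the path $br$ into the second. These two paths and $\Pi_0$, whose lines get susceptance $\beta$, form the tree $\G_0$. Thus
\begin{equation*}
\hat\theta_a=\hat\theta_r+D_1(s),\qquad\hat\theta_b=\hat\theta_r-D_2(t).
\end{equation*}
The first layer consists of the paths $av$ and $bv$, each subdivided into the same large number of unit lines. Then $\hat\theta_v=(\hat\theta_a+\hat\theta_b)/2$. The second layer is $\Pi_3$ with unit lines, each of which has the ideal difference $(D_1(s)-D_2(t))/(2\ell)$. Add the rest of $\G$ by Lemma~\ref{lem:rest}. With fine enough subdivisions, all ideal differences outside $\Pi_3$ are at most $\Theta/2$ in absolute value.

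Apply Lemma~\ref{lem:weak} with tolerance $\Theta/4$. Then $(s,t)$ is feasible if $D_1(s)=D_2(t)$, and it is feasible only if
\begin{equation}\label{eq:strip}
|D_1(s)-D_2(t)|\le3\ell\Theta<5\ell.
\end{equation}
Every $s\in[1,2]$ occurs in a feasible pair, because
\begin{equation*}
D_2(0)\le D_1(s)\le D_2(2)+S\le D_2(3).
\end{equation*}
Take any feasible pair as the baseline.

Since $p_1=t-s$, the quantity $w=S(t-s)/A$ is an increasing affine function of $x$. For a feasible pair, the mean value theorem and~\eqref{eq:beta}--\eqref{eq:strip} give
\begin{equation*}
w=\mu\,\frac{D_2(t)-D_2(s)}A=\mu\,(z(s)+e),
\end{equation*}
with $0\le1-\mu\le1/(8(N+1))$ and $|e|\le(5\ell+1)/A=1/8$. Hence $|w-z(s)|\le1/4$. Taking $s=1$ and $s=2$ shows that the feasible values of $w$ have diameter at least $N-\frac12$.

Suppose the values of $s$ along a ramp include three consecutive knots. Between a visit to one outer knot and a visit to the other, the ramp visits the middle knot. There $z$ is either at least one above both outer values or at least one below both. This contradicts the monotonicity of $w$. So $s$ stays within three consecutive affine pieces of $z$, on which $z$ varies by at most $3$. Along the ramp, $w$ therefore changes by at most $\frac72\le\epsilon(N-\frac12)$. \hfill$\blacksquare$

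\subsection*{Proof of Theorem~\ref{thm:exp}}
Write $T=T_{2^k}$. Choose $\eta\in(0,1)$ such that the compact set $W=\{g\in[-1,1]\mid T(g)^2\ge\eta\}$ has measure at least $2-\epsilon$. For a small $\delta>0$, define
\begin{equation*}
\kappa_0=\delta,\qquad\kappa_j=\delta\kappa_{j-1}^2/16,\qquad
\gamma_j=\arcsin\delta+\nu_j\kappa_j,
\end{equation*}
where $\nu_j=1$ for $1\le j\le k$ and $\nu_{k+1}=\eta$.

\emph{Squaring stages:} The graph $\G_0$ is one line of susceptance $1/\delta$ between the tie bus $b_0$ and a DER $a_0$. The DER injects $g\in[-1,1]$ with baseline $0$, so $x=-g$. For $j=1,\dots,k+1$, add the following two layers, with unit nominal susceptances.
\begin{itemize}
\item Add buses $c_j$ and $b_j$, each joined to both $a_{j-1}$ and $b_{j-1}$. Bus $c_j$ is unloaded and bus $b_j$ has load $2\delta$.
\item Add a bus $a_j$, joined to $c_j$, with load $\sin\gamma_j$.
\end{itemize}
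Let $\phi_j=\hat\theta_{a_j}-\hat\theta_{b_j}$, so that $\phi_0=\arcsin(\delta g)$. For small $\delta$, the equations of these layers are solved by
\begin{align*}
\hat\theta_{c_j}&=(\hat\theta_{a_{j-1}}+\hat\theta_{b_{j-1}})/2,\\
\hat\theta_{b_j}&=\hat\theta_{c_j}-\arcsin\frac{\delta}{\cos(\phi_{j-1}/2)},\\
\hat\theta_{a_j}&=\hat\theta_{c_j}-\gamma_j.
\end{align*}
Indeed, all these angles tend to zero with $\delta$, so $\sigma=\sin$ on every line, and the flow into $b_j$ is $2\sin(\hat\theta_{c_j}-\hat\theta_{b_j})\cos(\phi_{j-1}/2)=2\delta$. Therefore
\begin{equation}\label{eq:recursion}
\phi_j=\arcsin\frac\delta{\cos(\phi_{j-1}/2)}-\arcsin\delta-\nu_j\kappa_j.
\end{equation}
By the mean value theorem, as $(\delta,\phi)\to0$,
\begin{equation*}
\arcsin\frac\delta{\cos(\phi/2)}-\arcsin\delta=\frac{\delta\phi^2}8(1+o(1)).
\end{equation*}
Induction on $j$ in~\eqref{eq:recursion} now shows that $\phi_j/\kappa_j\to y_j$ uniformly in $g$ as $\delta\to0$, where $y_0=g$ and $y_j=2y_{j-1}^2-\nu_j$. Thus $y_k=T$ and $y_{k+1}=2T^2-\eta$.

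Write $\phi=\phi_{k+1}$. Fix $\delta$ so small that $\phi>0$ on $W$, that $\phi<0$ at the zeros of $T$, and that $\phi$ and all ideal angle differences so far are less than $\Theta$ in absolute value.

\emph{Sign test:} The last layer is a path $b_{k+1},v,v',a_{k+1}$ of three unit lines. Bus $v'$ is unloaded and bus $v$ has load $\sin\Theta+\sin(\Theta/2)$. Let $u=\hat\theta_{b_{k+1}}-\hat\theta_v$. Each of the other two lines has the difference $(u+\phi)/2$ toward $v$, so
\begin{equation*}
\sigma(u)+\sigma\big((u+\phi)/2\big)=\sigma(\Theta)+\sigma(\Theta/2).
\end{equation*}
If $\phi<0$, then $u>\Theta$. If $0<\phi<\Theta$, then $\Theta-\phi<u<\Theta$, and both $u$ and $(u+\phi)/2$ lie in $(0,\Theta)$.

The ideal angles thus satisfy all limits strictly on the compact set $W$, and violate one strictly at each zero of $T$. By Lemma~\ref{lem:weak}, we can scale the layers so that the same holds for the true angles. Since $T$ is even, $\X$ contains $W$ and no zero of $T$. Since $|T(0)|=|T(\pm1)|=1$, the baseline is feasible and (i) holds.

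\emph{Counting:} The $2^k$ zeros of $T$ are
\begin{equation*}
\cos\big((2i-1)\pi/2^{k+1}\big),\qquad i=1,\dots,2^k.
\end{equation*}
They interlace the points $\cos(i\pi/2^k)$, $i=0,\dots,2^k$, which lie in $W$. This gives (ii). They also cut $[-1,1]$ into pieces of length at most $\pi2^{-k}$, which gives (iii).

There are $2+3(k+1)+2$ buses and $1+5(k+1)+3$ lines, and no bus has more than four neighbors. For planarity, suppose that $a_{j-1}$ and $b_{j-1}$ lie on a common face. Draw the paths through $c_j$ and $b_j$ inside it, and put $a_j$ in the quadrilateral that they bound. Then $a_j$ and $b_j$ lie on a common face. The final path is drawn in the last such face. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:upper}}
For $i\ne1$, introduce variables $c_i,s_i$ with $c_i^2+s_i^2=1$, and set $(c_1,s_1)=(1,0)$. Impose
\begin{gather*}
c_ic_j+s_is_j\ge\cos\Theta_{ij},\\
\underline p_i\le\sum_{j\sim i}B_{ij}(s_ic_j-c_is_j)\le\overline p_i,
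\end{gather*}
for each line and each bus $i\ne1$, respectively. Turn every inequality into an equation by adding the square of a new variable. This defines a set $V$ by equations of degree at most two in $4(n-1)+m\le5m$ variables. By Milnor's theorem, $V$ has at most $3^{5m}$ components.

At each point of $V$, each oriented line has a unique angle difference in $[-\Theta_{ij},\Theta_{ij}]$ with the given sine and cosine, and it depends continuously on the point. The sum of these differences around a loop is a multiple of $2\pi$, so it is constant on each component. The union of the components on which all these sums vanish maps continuously onto $\Z$, and hence onto $\X$. The image of each component is an interval. \hfill$\blacksquare$

\end{document}
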